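# A Short Bridge Between Variational Inference and Bures-Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational inference can be carried out on the mean and scale matrix, using the Euclidean distance, or on the distributions themselves, using the Wasserstein distance. Yi and Liu (2023) proved that both give the same gradient flow, and that black-box variational inference is its forward Euler scheme. Existing proofs of this equivalence rely on the differential geometry of the Bures distance. We give a proof that starts from the definition of the Wasserstein distance and does not need that geometry. One polar decomposition and one completed square show that the Bures-Wasserstein JKO scheme and the Euclidean proximal scheme produce the same distributions at every step size. The two flows then agree because they are limits of the same scheme. The identity between the Euclidean and Riemannian gradients follows from the same lemma, with no formula for the metric tensor.

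## 1 Introduction

Variational inference replaces a target density $p$ by a tractable approximation, usually by minimizing the Kullback-Leibler (KL) divergence $\mathrm{KL}(q\|p)$ over a family of distributions $q$. For the Gaussian family $\mathcal N(\mu,SS^T)$, black-box variational inference (BBVI) does so by stochastic gradient descent on the entries of $\mu$ and $S$ (Ranganath et al., 2014; Roeder et al., 2017).

Wasserstein gradient flows decrease the same objective without choosing parameters. They arise from the Jordan-Kinderlehrer-Otto (JKO) scheme, which penalizes each move by its transport cost (Jordan et al., 1998). Lambert et al. (2022) restricted this scheme to Gaussians and found the differential equations of its limit, the Bures-Wasserstein gradient flow.

The main result of Yi and Liu (2023) is that the Euclidean gradient flow underlying BBVI traces out exactly this curve. Their proof matches the Euclidean flow with the equations of Lambert et al. and explains the match by a Riemannian submersion. The shortest proof we know is a chain-rule computation that starts from the formula for the Bures-Wasserstein gradient (Hardion and Lacombe, 2026; Afham, 2026). Both import the link with optimal transport from earlier work, where one first solves the transport problem between two Gaussians and then works out the infinitesimal form of the resulting distance.

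We show that the second of these steps can be omitted. The Euclidean and Wasserstein distances differ, but the difference disappears inside a minimization. Our contributions are:

1. We observe that the Bures-Wasserstein JKO scheme is exactly the image of the Euclidean proximal scheme, for every objective and every step size.
2. We deduce the equivalence of the flows. The convergence of the JKO scheme and the equations of Lambert et al. come out as consequences.
3. We prove that the Euclidean gradient is mapped to the Riemannian gradient, using only the fact that Euclidean balls are mapped onto Wasserstein balls.

## 2 Background

This section fixes the notation for the two methods. Vectors are columns, so some formulas are transposes of those of Yi and Liu.

### 2.1 Variational Inference

Let $\mathrm{BW}$ be the set of non-degenerate Gaussians on $\mathbb R^n$, with coordinates $(\mu,\Sigma)$. The parameter space and its norm are

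$$\Theta=\{\theta=(\mu,S)\in\mathbb R^n\times\mathbb R^{n\times n}:\det S\neq0\},\qquad \|\theta\|^2=|\mu|^2+\|S\|_{\mathrm F}^2 .$$

For $z\sim\mathcal N(0,I)$, the sample $x_\theta=\mu+Sz$ has law $q_\theta=\mathcal N(\mu,SS^T)$. The map $\pi(\theta)=q_\theta$ sends $\Theta$ onto $\mathrm{BW}$. Unless stated otherwise,

$$\mathcal E(q)=\mathrm{KL}(q\|p),\qquad F=\mathcal E\circ\pi,\qquad v_q=\nabla_x\log\frac pq .$$

**Assumption.** The target $p$ is a positive $C^1$ probability density, and $\log p$ and $\nabla\log p$ are integrable under every $q\in\mathrm{BW}$.

This asks that the expectations below exist, and involves no convexity. Leaving $p$ unnormalized only adds a constant to $F$. Appendix B.1 checks that $F$ is smooth and may be differentiated under the expectation.

BBVI iterates $\theta\leftarrow\theta-\tau\nabla F(\theta)$, with a Monte Carlo estimate in place of $\nabla F$. It is therefore the forward Euler scheme of the Euclidean gradient flow

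$$\dot\theta_t=-\nabla F(\theta_t). \tag{1}$$

The path-derivative estimator (Roeder et al., 2017) differentiates $\log(q_\theta/p)(x_\theta)$ through the sample only, keeping the density $q_\theta$ frozen. By the chain rule it equals

$$-\big(v_{q_\theta}(x_\theta),\; v_{q_\theta}(x_\theta)\,z^T\big). \tag{2}$$

### 2.2 Wasserstein Gradient Flows

The squared Wasserstein distance $W_2^2(q,q')$ is the infimum of $\mathbb E|x-x'|^2$ over all couplings of $x\sim q$ and $x'\sim q'$. A *JKO sequence* from $q_0^\tau=q_0$ satisfies

$$q^\tau_{k+1}\in\operatorname*{argmin}_{q\in\mathrm{BW}}\Big\{\mathcal E(q)+\frac1{2\tau}W_2^2(q,q^\tau_k)\Big\}. \tag{3}$$

As in Lambert et al. (2022) and Yi and Liu (2023), the *Bures-Wasserstein gradient flow* from $q_0$ is the curve $q_t=\lim_{\tau\to0}q^\tau_{\lfloor t/\tau\rfloor}$. We will prove that this limit exists in $W_2$ and does not depend on the minimizers chosen.

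The Euclidean counterpart of a JKO sequence is a *proximal sequence* from $\theta_0^\tau=\theta_0$:

$$\theta^\tau_{k+1}\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{F(\theta)+\frac1{2\tau}\|\theta-\theta^\tau_k\|^2\Big\}. \tag{4}$$

For the geometric part of the theorem, a vector at $\theta$ is called *horizontal* if it is orthogonal to the kernel of the differential $d\pi_\theta(a,U)=(a,\,US^T+SU^T)$.

## 3 Bures-Wasserstein Gradient Flows

We first collect the results to be proved in one statement. We then compare the two schemes, pass to the limit, and compare the two gradients.

**Theorem 1** (Yi and Liu, 2023).

**(a)** *The path-derivative estimator (2) has mean $\nabla F(\theta)$. Hence the flow (1), whose forward Euler scheme is BBVI, is*

$$\dot\mu=\mathbb E\big[v_{q_\theta}(x_\theta)\big],\qquad \dot S=\mathbb E\big[v_{q_\theta}(x_\theta)\,z^T\big]. \tag{5}$$

*If $p$ is $C^2$ and $\nabla^2\log p$ is integrable under $q_\theta$, then also $\nabla_SF=-\mathbb E_{q_\theta}[\nabla^2\log p]\,S-S^{-T}$.*

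**(b)** *Let $q_0\in\mathrm{BW}$ and take any $\theta_0$ with $\pi(\theta_0)=q_0$. Then (1) has a unique solution $(\theta_t)_{t\ge0}$ from $\theta_0$, and $q_t=\pi(\theta_t)$ is the Bures-Wasserstein gradient flow from $q_0$. Its mean and covariance satisfy*

$$\dot\mu_t=\mathbb E_{q_t}[v_{q_t}(x)],\qquad \dot\Sigma_t=\mathbb E_{q_t}\big[v_{q_t}(x)(x-\mu_t)^T+(x-\mu_t)v_{q_t}(x)^T\big]. \tag{6}$$

**(c)** *Let $\mathcal Q$ be a Riemannian metric on $\mathrm{BW}$ whose distance is $W_2$. Then $\nabla F(\theta)$ is horizontal and*

$$d\pi_\theta\big(\nabla F(\theta)\big)=\operatorname{grad}_{\mathcal Q}\mathcal E(q_\theta). \tag{7}$$

*Thus $q_t$ is also the Riemannian gradient flow of $\mathcal E$, and $\theta_t$ is its only lift from $\theta_0$ with horizontal velocity.*

**Remark 1.** In the numbering of Yi and Liu, part (a) is Proposition 1 together with the formula in Proposition 2. Part (b) is the equivalence in their Section 3.2. Part (c) is the rest of Proposition 2 and the conclusion they draw from their Lemma 1.

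### 3.1 Lifting the JKO Scheme

A Gaussian has many scale matrices. The only fact about optimal transport that we need is that the nearest one realizes the Wasserstein distance.

**Lemma 1.** *For every $\theta\in\Theta$ and $q'\in\mathrm{BW}$,*

$$W_2(q_\theta,q')=\min\{\|\theta'-\theta\|:\pi(\theta')=q'\}.$$

This fact is classical (see Section 5). Appendix A.1 proves it from the definition of $W_2$ by completing a square.

Now carry out the minimization (4) in two stages: first over the parameters that represent a given $q$, then over $q$. In the first stage $F$ is constant, so Lemma 1 gives

$$\min_{\theta:\ \pi(\theta)=q}\Big\{F(\theta)+\frac1{2\tau}\|\theta-\theta^\tau_k\|^2\Big\}=\mathcal E(q)+\frac1{2\tau}W_2^2\big(q,\pi(\theta^\tau_k)\big).$$

The second stage is therefore the problem (3) with $q_k^\tau=\pi(\theta_k^\tau)$. Since the inner minimum is attained, $\pi$ maps the minimizers of (4) onto those of (3). Induction on $k$ proves the following.

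**Proposition 1.** *Let $\mathcal E:\mathrm{BW}\to\mathbb R$ be any functional, let $F=\mathcal E\circ\pi$, and let $\tau>0$. The JKO sequences from $\pi(\theta_0)$ are exactly the images under $\pi$ of the proximal sequences from $\theta_0$.*

### 3.2 From the Proximal Scheme to Black-Box Variational Inference

Parts (a) and (b) now need only Euclidean calculus. Up to an additive constant,

$$F(\theta)=-\log|\det S|-\mathbb E\log p(\mu+Sz),$$

so that

$$-\nabla_\mu F=\mathbb E[\nabla\log p(x_\theta)],\qquad -\nabla_SF=S^{-T}+\mathbb E[\nabla\log p(x_\theta)\,z^T].$$

We have $v_{q_\theta}(x_\theta)=\nabla\log p(x_\theta)+S^{-T}z$, with $\mathbb Ez=0$ and $\mathbb E[zz^T]=I$. These two expressions are therefore the right-hand sides of (5). For the Hessian form, Gaussian integration by parts gives $\mathbb E[\nabla\log p(x_\theta)z^T]=\mathbb E_{q_\theta}[\nabla^2\log p]\,S$. **This proves (a).** The Hessian form is not used again.

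The first-order condition of (4) is $\theta^\tau_{k+1}=\theta^\tau_k-\tau\nabla F(\theta^\tau_{k+1})$. This is the backward Euler scheme for (1), and it converges in the usual way.

**Lemma 2.** *From each $\theta_0\in\Theta$, proximal sequences exist and (1) has a unique solution for all $t\geq0$. For any choice of minimizers, $\theta^\tau_{\lfloor t/\tau\rfloor}\to\theta_t$ as $\tau\to0$.*

The standard proof is written out in Appendix B.2. By Proposition 1, JKO sequences from $q_0$ exist, and each has the form $q^\tau_k=\pi(\theta^\tau_k)$ for a proximal sequence from $\theta_0$. Lemmas 1 and 2 give

$$W_2\big(q^\tau_{\lfloor t/\tau\rfloor},\pi(\theta_t)\big)\le\|\theta^\tau_{\lfloor t/\tau\rfloor}-\theta_t\|\longrightarrow0 .$$

So $\pi(\theta_t)$ is the Bures-Wasserstein gradient flow. Substituting (5) and $Sz=x_\theta-\mu$ into $\dot\Sigma=\dot SS^T+S\dot S^T$ yields (6). **This proves (b).**

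#### 3.2.1 The Two Gradients

Lemma 1 says that $\pi$ maps each Euclidean ball in $\Theta$ onto the Wasserstein ball of the same radius. The functions $F$ and $\mathcal E$ thus take the same values on corresponding balls, which forces their directions of steepest ascent to correspond.

**Proposition 2.** *Let $\mathcal Q$ be a Riemannian metric on $\mathrm{BW}$ whose distance is $W_2$. For any differentiable $\mathcal E:\mathrm{BW}\to\mathbb R$, the gradient of $F=\mathcal E\circ\pi$ is horizontal and satisfies (7).*

The proof is in Appendix A.2. Applying $d\pi$ to (1) now gives $\dot q_t=-\operatorname{grad}_{\mathcal Q}\mathcal E(q_t)$. Let $\vartheta_t$ be any lift of $q_t$ from $\theta_0$ with horizontal velocity. The vector $\dot\vartheta_t+\nabla F(\vartheta_t)$ is horizontal, and by (7) it lies in the kernel of $d\pi$. It is therefore zero, so $\vartheta_t$ solves (1) and equals $\theta_t$. **This proves (c).**

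**Remark 2.** Yi and Liu specify $\mathcal Q$ by requiring that $\pi$ be a Riemannian submersion. They then quote the theorem of Takatsu (2011) and Bhatia et al. (2019) that its distance is $W_2$. Part (c) holds under either description of $\mathcal Q$ without that theorem. With $A=d\pi_\theta$, the submersion property says $AA^*=I$, and the chain rule says $\nabla F=A^*\operatorname{grad}_{\mathcal Q}\mathcal E$. Horizontality and (7) follow. This is the textbook argument for quotient manifolds (Absil et al., 2008), but taken alone it says nothing about $W_2$.

### 3.3 A Worked Example

Proposition 1 can be checked against a known JKO step. Let $\mathcal E$ be the negative entropy, so that $F=-\log|\det S|$ up to a constant. The objective in (4) blows up at infinity and at singular matrices, so a minimizer $(\mu,S')$ exists. By Appendix A.1 we may take $S^TS'$ positive definite.

The first-order condition is $S=S'-\tau S'^{-T}$. Multiplying each side by its transpose gives

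$$\Sigma=\Sigma'-2\tau I+\tau^2\Sigma'^{-1}.$$

Since $S^TS'=S'^TS'-\tau I$, the eigenvalues of $\Sigma'$ exceed $\tau$. This selects the root

$$\Sigma'=\tfrac12\Big(\Sigma+2\tau I+\big(\Sigma^2+4\tau\Sigma\big)^{1/2}\Big),$$

which is the entropy JKO step of Wibisono (2018), used by Diao et al. (2023).

## 4 Other Divergences and Variational Families

Yi and Liu also extend the unbiasedness in part (a) to $f$-divergences (their Proposition 3). For completeness we note that this follows from the gradient-matching argument for $f$-GANs (Shannon, 2020). We claim no novelty for this section.

Let $f$ be convex and twice differentiable on $(0,\infty)$, and put $h(r)=rf'(r)-f(r)$. Let $q_\theta$ be any family of positive densities with a reparameterized sample $x_\theta$. Freeze a parameter $\theta_s$, put $r_s=p/q_{\theta_s}$, and define

$$D(\theta)=\int q_\theta\, f(p/q_\theta)\,dx,\qquad \ell(\theta)=-\mathbb E\,h\big(r_s(x_\theta)\big).$$

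**Proposition 3** (Yi and Liu, 2023). *Suppose that both integrals converge absolutely near $\theta_s$ and are differentiable at $\theta_s$, the second under the expectation sign. Then*

$$\nabla D(\theta_s)=-\mathbb E\big[\nabla_\theta\, h\big(r_s(x_\theta)\big)\big]\Big|_{\theta=\theta_s}.$$

The reason is that $D-\ell$ has a minimum at $\theta_s$; see Appendix C.

## 5 Related Works

**Proofs of the equivalence.** Lambert et al. (2022) obtained (6) from the optimality conditions of (3), and also by Otto calculus. Yi and Liu (2023) wrote down both (3) and (4), noted that the two distances differ, and turned to the submersion. The chain-rule argument appears for gradient descent in Zheng et al. (2022), Maunu et al. (2023) and Afham (2026, Section 3.1), and for flows in Hardion and Lacombe (2026, Lemma B.1). The table lists what each route needs.

| Ingredient | Yi and Liu | Chain-rule proof | This paper |
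|---|---|---|---|
| Optimal transport between two Gaussians | cited | cited | proved (Lemma 1) |
| An explicit metric tensor, and the theorem that its distance is $W_2$ | cited | cited | not used |
| Computing the gradient from that tensor | horizontal decomposition and a Hessian formula | known gradient formula | not used |
| Limit of the JKO scheme | cited | not treated | Euclidean backward Euler |

If the formula for the Bures-Wasserstein gradient is granted, the chain-rule argument takes only a few lines. The simplification here is that this formula, and the theory behind it, are no longer prerequisites.

**Optimal transport and lifting.** The distance between Gaussians was computed by Dowson and Landau (1982) and Olkin and Pukelsheim (1982). Its expression as a minimum over matrix factors, attained by a polar decomposition, is in Bhatia et al. (2019). The completed square in Appendix A.1 is a form of the optimality criterion of Knott and Smith (1984). Lifting Wasserstein problems to a space of maps or random variables goes back to Otto (2001), and Cavagnari et al. (2023) use it for implicit schemes. Proposition 1 is a finite-dimensional instance of that idea, which to our knowledge has not been used to prove Theorem 1. Maps that send balls onto balls of the same radius are called submetries. Proposition 2 is an elementary case of their relation to Riemannian submersions (Berestovskii and Guijarro, 2000).

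**Proximal variational inference.** Euclidean proximal steps on triangular or symmetric scale matrices are studied by Domke (2020), Kim et al. (2026) and Nylöf et al. (2026). Proposition 1 concerns unconstrained scale matrices, as does Theorem 1.

## 6 Discussion

The agreement between Gaussian BBVI and the Bures-Wasserstein flow comes from an identity between two minimization problems. A proximal step can rotate the scale matrix without changing the KL divergence. It therefore chooses the rotation closest to the current iterate, and at that rotation the Euclidean penalty equals the transport cost. The argument needs all rotations to be available, so it does not apply to Cholesky factors. It also concerns exact gradients and gives no information on the variance of their estimators.

# Appendix

## A The Two Distances

### A.1 Proof of Lemma 1

Let $\theta'=(\mu',S')$ represent $q'$. Since $S$ and $S'$ are invertible, the couplings of $q_\theta$ and $q'$ are exactly the pairs

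$$x=\mu+Sz,\qquad x'=\mu'+S'z',$$

where $z$ and $z'$ are each standard normal and have an arbitrary joint law. The choice $z'=z$ has cost $\|\theta-\theta'\|^2$. Hence $W_2(q_\theta,q')\le\|\theta-\theta'\|$ for every representative $\theta'$.

Take the polar decomposition $S^TS'=MO$, with $M$ symmetric positive definite and $O$ orthogonal. Replacing $S'$ by $S'O^T$ leaves $q'$ unchanged and makes $S^TS'=M$. For this representative, every coupling satisfies

$$\mathbb E|x-x'|^2=\|\theta-\theta'\|^2+\mathbb E\big[(z-z')^TM(z-z')\big],$$

because both sides expand to $|\mu-\mu'|^2+\|S\|_{\mathrm F}^2+\|S'\|_{\mathrm F}^2-2\,\mathbb E[z^TMz']$. The last term of the display is nonnegative, so $W_2(q_\theta,q')\ge\|\theta-\theta'\|$. ∎

### A.2 Proof of Proposition 2

Write $g=\nabla F(\theta)$, $w=\operatorname{grad}_{\mathcal Q}\mathcal E(q_\theta)$ and $A=d\pi_\theta$. By the chain rule, $\langle g,u\rangle=\langle w,Au\rangle_{\mathcal Q}$ for all $u$. Taking $u\in\ker A$ shows that $g$ is horizontal. Taking $u=g$ gives $\langle w,Ag\rangle_{\mathcal Q}=\|g\|^2$.

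On any Riemannian manifold, the largest increase of a differentiable function over a ball of radius $\rho$ is $\rho\|\mathrm{grad}\|+o(\rho)$, with the gradient taken at the center. By Lemma 1, this increase is the same for $F$ at $\theta$ as for $\mathcal E$ at $q_\theta$. Hence $\|w\|_{\mathcal Q}=\|g\|$. Lemma 1 also shows that $\pi$ is 1-Lipschitz, so $\|Ag\|_{\mathcal Q}\le\|g\|$. Therefore

$$\|Ag-w\|_{\mathcal Q}^2\le\|g\|^2-2\|g\|^2+\|g\|^2=0 .\qquad ∎$$

**Remark 3.** The kernel of $A$ consists of the vectors $(0,SK)$ with $K$ skew-symmetric. So $(a,U)$ is horizontal exactly when $S^TU$ is symmetric, or equivalently when $US^{-1}$ is symmetric. The latter is the form used by Yi and Liu.

## B Routine Facts About the Euclidean Flow

### B.1 Regularity of the Objective

Fix a compact set of parameters $(\mu,\Sigma)$. On this set, any parameter derivative of the Gaussian density, multiplied by any polynomial in $x$, is bounded by a constant times one wider Gaussian density. By dominated convergence, the Gaussian expectations of $\log p$, $\nabla\log p$ and $|\nabla\log p|$, with or without polynomial factors, are smooth in $(\mu,\Sigma)$. In particular $\mathcal E$ and $F$ are smooth. So is the right-hand side of (6), whose solution is therefore unique.

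Writing $z=S^{-1}(x-\mu)$, we see in the same way that $\nabla_\theta[\log p(\mu+Sz)]$ has continuous mean and locally bounded mean norm. The fundamental theorem of calculus along segments and Fubini's theorem then justify differentiating $\mathbb E\log p(\mu+Sz)$ under the expectation.

Finally, $\mathrm{KL}(\cdot\|p)$ is nonnegative and lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, Section 1.4). It is infinite at degenerate Gaussians, which have no density. Hence $F\ge0$, and each set $\{\theta\in\Theta:F(\theta)\le c\}$ is closed in $\mathbb R^n\times\mathbb R^{n\times n}$.

### B.2 Proof of Lemma 2

By Appendix B.1, the objective in (4) has compact sublevel sets, so it has a minimizer. Comparing each minimizer with the previous iterate and summing gives $\sum_k\|\theta^\tau_{k+1}-\theta^\tau_k\|^2\le2\tau F(\theta_0)$. Along the unique maximal solution of (1) we have $\int\|\dot\theta_t\|^2dt\le F(\theta_0)$. By the Cauchy-Schwarz inequality, up to time $T$ both the iterates and the flow stay in the compact set

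$$C=\{\theta\in\Theta:\ F(\theta)\le F(\theta_0),\ \|\theta-\theta_0\|^2\le2TF(\theta_0)\}.$$

In particular the flow exists for all time.

On $C$, the smooth field $\nabla F$ is bounded by some $B$ and is Lipschitz with some constant $L$. Put $e_k=\|\theta^\tau_k-\theta_{k\tau}\|$. For $(k+1)\tau\le T$, subtracting the integral of (1) over $[k\tau,(k+1)\tau]$ from the backward Euler step gives

$$e_{k+1}\le e_k+\tau Le_{k+1}+LB\tau^2,\qquad\text{that is,}\qquad(1-\tau L)(e_{k+1}+B\tau)\le e_k+B\tau .$$

Since $e_0=0$, for $\tau L\le\frac12$ and $t\le T$ we obtain

$$\|\theta^\tau_{\lfloor t/\tau\rfloor}-\theta_t\|\le e_{\lfloor t/\tau\rfloor}+B\tau\le B\tau\exp(2LT).\qquad ∎$$

## C Proof of Proposition 3

A convex function lies above its tangents, so $f(r)\ge rf'(r_s)-h(r_s)$, with equality at $r=r_s$. Take $r=p/q_\theta$ and multiply by $q_\theta$:

$$q_\theta f(p/q_\theta)+q_\theta h(r_s)\ \ge\ p\,f'(r_s),$$

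with equality at $\theta=\theta_s$. This is the variational bound of Nguyen et al. (2010). The left-hand side integrates to $D(\theta)-\ell(\theta)$, and the right-hand side does not depend on $\theta$. Thus $D-\ell$ has a minimum at $\theta_s$, and $\nabla D(\theta_s)=\nabla\ell(\theta_s)$. ∎
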